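# INFERENCE ON THE DIFFUSION COEFFICIENT WITHOUT SMOOTHNESS: ONE PATH VERSUS A POISSON SAMPLE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – A scalar diffusion $dX_t=\sigma(X_t)\,dW_t$ is recorded at $n$ equidistant times in $[0,1]$. We assume only that $\sigma^2$ is a Borel function with values in $[c^{-1},c]$. We prove that, up to constant factors in the sample size, this experiment amounts to observing a Poisson process with intensity $n\sigma^{-2}(x)\,dx$. One randomization turns the data into such a process on any interval that the path has explored, and another turns a Poisson process into the data. Neither depends on $\sigma$, and the error bounds are uniform in $\sigma$.

Upper and lower bounds in probability can therefore be imported from the theory of independent observations, for every class of coefficients and every decision problem. This covers the estimation of functionals, composite tests and confidence sets of random size.

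*AMS classification:* 62B15; 62G05; 62M05

## 1. Introduction

This paper concerns the information that a single diffusion path, sampled at high frequency over a fixed period, carries about its diffusion coefficient. Earlier work falls into three groups.

1. When $\sigma^2$ is smooth, the squared increments follow an approximate regression model. This gives the rate $n^{-s/(2s+1)}$ for smoothness $s$ (Florens-Zmirou [11], Hoffmann [15], Jacod [19], Ella-Mintsa [9]). Hoffmann [16] treated the Lipschitz class, and determined how far a confidence set can shrink when a parametric guess is correct. Each result requires an argument known for independent data to be carried out afresh, and the lower bounds use derivatives of $\sigma$.

2. For discontinuous $\sigma$, there are precise results in the two-valued model. Lejay and Pigato [20] estimate the two values. Brutsche and Rohde [5] locate the jump at rate $1/n$, with a Poisson-type limit.

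3. Le Cam's comparison of experiments handles all decision problems at once. The published results that we know of concern an unknown drift [8,12,13], or a volatility that is a deterministic function of time [25]. The closest in spirit is [13], which relates a small-noise drift model to a Poisson model. All need smoothness. So does the Gaussian approximation of an i.i.d. sample [24,4].

We ask whether the parallel with independent data that underlies [16] is itself a theorem, and how much regularity it needs. It needs none, provided that we compare with a Poisson sample and give up a constant factor in $n$.

The regression analogy cannot give this result. An increment averages $\sigma^2$ over a distance $n^{-1/2}$. Finer details appear in the *positions* of the observations, whose density is $\sigma^{-2}$ times a local time. The local time is random, rough and dependent on $\sigma$. We have to remove it, together with the serial dependence, accurately enough to control the joint law of a number of points of order $n$ in total variation.

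### 1.1. Statistical setting

Fix $c>1$ and let $\Sigma_c$ be the set of all Borel functions from $\mathbf R$ to $[c^{-1},c]$. For $\sigma^2\in\Sigma_c$, the equation
$$X_t=x_0+\int_0^t\sigma(X_s)\,dW_s \tag{1.1}$$
has a unique weak solution, which is a time-changed Brownian motion. Its law is $P_{\sigma^2}$, and the data are $X^n=(X_{i/n})_{0\le i\le n}$. A drift is discussed in Remark 2. We write $L^x$ for the semimartingale local time at time 1, so that the occupation measure is $L^x\sigma^{-2}(x)\,dx$.

Nothing can be learnt where the path has not been. Following [16,19], we work on an observable event on which an empirical local time is bounded below. Let $I$ be a compact interval, $\nu>0$ and $h_n=n^{-5/6}$. The event $D_I^n(\nu)$ occurs when every interval $[jh_n,(j+1)h_n)$, $j\in\mathbf Z$, at distance at most $3n^{-1/4}$ from $I$ contains at least $\nu nh_n$ of the points $X_{1/n},\dots,X_{(n-1)/n}$. We put $P^{n,\nu}_{\sigma^2}=P_{\sigma^2}(\cdot\mid D^n_I(\nu))$.

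For a compact interval $J$ and $\Lambda>0$, let
$$B_J(\Lambda)=\{X_t\in J\text{ for all }t\le1,\ \sup\nolimits_xL^x\le\Lambda\}.$$
Since $\langle X\rangle_1\le c$, comparison with Brownian motion at time $c$ gives
$$\sup_{\sigma^2\in\Sigma_c}P_{\sigma^2}(B_J(\Lambda)^c)\to0\quad\text{as }J\uparrow\mathbf R,\ \Lambda\to\infty. \tag{1.2}$$

### 1.2. Statement of the problem and objectives

Let $Q^{t,J}_{\sigma^2}$ be the law of a Poisson process $\Pi$ on $J$ with intensity $t\sigma^{-2}(x)\,dx$. Given its size, $\Pi$ is an i.i.d. sample with density proportional to $\sigma^{-2}$.

DEFINITION 1. – A *randomization* is a measurable function of the observation and of an independent uniform variable. It may not depend on $\sigma^2$.

We seek randomizations from $X^n$ to $\Pi$ and from $\Pi$ to $X^n$, with $t$ proportional to $n$, which work on the whole of $\Sigma_c$. In particular, no logarithmic loss is allowed.

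### 1.3. Organization of the paper

Section 2 states estimates on transition densities and a property of Poisson processes with signed weights. Section 3 contains the two theorems and their consequences. Proofs are in Section 4 and Appendix A.

Throughout, $C$ and $b$ are positive constants that depend only on $c$ and on their subscripts. Constants $C'$ may also depend on $x_0,I,\nu,J,\Lambda$. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$, uniformly over $\Sigma_c$.

## 2. Preliminary results

### 2.1. The rescaled diffusion

Put $N=\sqrt n$, $Y_t=NX_{t/n}$ and $m(y)=\sigma^{-2}(y/N)$. Then $m\in\Sigma_c$, the generator of $Y$ is $(2m)^{-1}\partial^2$, and we observe $Y_0,\dots,Y_n$. The intensity $n\sigma^{-2}(x)\,dx$ becomes $Nm(y)\,dy$. We identify a function with the measure having that density.

The process $Y$ has a continuous symmetric transition density $q_t(x,y)$ with respect to $m$; see [18, Section 4.11]. Let $\ell^y_t$ be its local time, and set
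$$q=q_1,\qquad P(x,dy)=q(x,y)\,m(dy),\qquad U(x,y)=\int_0^1q_t(x,y)\,dt=E_x\ell_1^y.$$

PROPOSITION 1. – *For every $m\in\Sigma_c$:*

(i) $q+|\partial_xq|+|\partial_x^2q|+U\le Ce^{-|x-y|}$, *the second derivative being a weak derivative;*

(ii) $U\le Cq$.

Let $\mathcal G$ be the space of signed measures that are the sum of a bounded density and finitely many atoms. We use the weak norm
$$\|g\|_x=\sup_z e^{-|z-x|}\,\big|g\big((x\wedge z,\,x\vee z]\big)\big|.$$
Note that $\|\delta_z\|_x\le e^{-|z-x|}$. A superscript $0$ refers to a second element $m_0$ of $\Sigma_c$.

PROPOSITION 2. – *Given $m_0,x,y$, there are $k$-linear forms on $\mathcal G$,*
$$S_k(g_1,\dots,g_k)=\int S_k(\delta_{z_1},\dots,\delta_{z_k})\,g_1(dz_1)\cdots g_k(dz_k),\qquad S_0=q^0(x,y),$$
*such that for all $0<\gamma<1$, $r\ge1$ and $m\in\Sigma_c$, with $g=m-m_0$,*
$$|S_k(g_1,\dots,g_k)|\le C_{k,\gamma}\,q^0(x,y)^{1-\gamma}\prod_i\|g_i\|_x, \tag{2.1}$$
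$$\Big|q(x,y)-\sum_{k<r}S_k(g,\dots,g)\Big|\le C_r\|g\|_x^r\,e^{-|x-y|}. \tag{2.2}$$

The point of the weak norm is that $m$ can be estimated in it at a polynomial rate without any smoothness.

PROPOSITION 3. – *There is $C_0=C_0(c)$ such that $P_{\sigma^2}(\inf_IL^x\ge C_0\nu,\ D^n_I(\nu)^c)$ is negligible.*

With positive probability, Brownian local time at time $1/c$ is bounded away from zero on $I$. Hence, for every sufficiently small $\nu$, there is $p>0$ such that
$$\inf_{\sigma^2\in\Sigma_c}P_{\sigma^2}(D_I^n(\nu))\ge p\quad\text{for large }n. \tag{2.3}$$

### 2.2. Thinning with signed weights

If the points of a Poisson process are kept with probabilities $w_i$, the number kept is Poisson. We need this for "probabilities" that may be negative or larger than one. Given real numbers $w_1,\dots,w_k$, define a signed measure $\rho$ of total mass one on $\mathbf N$ by
$$\sum_{j\ge0}\rho(j)s^j=\prod_i\big(1+w_i(s-1)\big).$$
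The *signed thinning* of $(w_i)$ is a random integer with law $\rho^+/\rho^+(\mathbf N)$.

PROPOSITION 4. – *Let $(w_i)$ be a Poisson process on $\mathbf R$ with finite intensity $\Gamma$. Suppose that $\lambda=\int w\,d\Gamma\ge1$ and that $\int|w|^k\,d\Gamma\le A_k\lambda$ for all integers $k\ge1$, with $A_2\le1/8$. Then, for every $p$, the signed thinning of $(w_i)$ is within $O(\lambda^{-p})$ of the Poisson law of mean $\lambda$ in total variation. The constant depends only on $p$ and $(A_k)$.*

Positive parts of signed kernels are also used, for other pairs of models, by Lou, Bresler and Pananjady [22].

## 3. Main result

### 3.1. Construction of the randomizations and main result

The map $\Phi_n$ from the diffusion to the Poisson process has three stages.

1. Sort part of the transitions according to the small cell in which they start. This yields nearly independent samples from the transition law.
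2. Use reversibility and Tanaka's formula to write a linear equation for $m$ whose coefficients can be sampled. Solve it by a finite expansion around a pilot estimate, and realize the solution by Poisson particles with signed weights.
3. Remove the weights by signed thinning.

The map $\Psi_n$ in the other direction generates each transition by rejection sampling. The acceptance probability is unknown. Proposition 2 provides a nearly unbiased estimate of it, which a Bernoulli factory converts into a coin.

Localization by a pilot is classical in this context [24]. Reversibility is also the basis of the spectral estimators of [14,6].

THEOREM 1. – *There is $\kappa>0$, depending only on $c$, with the following property. For every compact interval $I$ and every $\nu>0$, there are randomizations $\Phi_n$ such that*
$$P_{\sigma^2}\big(\Phi_n(X^n)\in A,\ D^n_I(\nu)\big)\le Q^{\kappa\nu n,I}_{\sigma^2}(A)+C'n^{-1/6}$$
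*for all $n$, all $\sigma^2\in\Sigma_c$ and all measurable sets $A$ of point configurations.*

THEOREM 2. – *There is $K<\infty$, depending only on $c$, with the following property. For every compact interval $J$ and every $\Lambda>0$, there are randomizations $\Psi_n$ such that*
$$P_{\sigma^2}\big(X^n\in A,\ B_J(\Lambda)\big)\le Q^{K\Lambda n,J}_{\sigma^2}\big(\Psi_n(\Pi)\in A\big)+C'n^{-1/2}$$
*for all $n$, all $\sigma^2\in\Sigma_c$ and all Borel sets $A\subset\mathbf R^{n+1}$.*

In particular, the two Le Cam deficiencies are at most $\sup P_{\sigma^2}(D_I^n(\nu)^c)+o(1)$ and $\sup P_{\sigma^2}(B_J(\Lambda)^c)+o(1)$ respectively.

*Remark 1.* – A constant factor is to be expected. Take $m=1+\theta g$. At $\theta=0$, the score of one transition is $g(y)+S_1(g)/q^0(x,y)$. For $g\equiv1$, its variance is $1/2$. For $g=\sqrt2\cos(\omega\,\cdot)$ we have $\|g\|_x=O(1/\omega)$, so by (2.1) its variance tends to $1$ as $\omega\to\infty$. A Poisson process has the same information per unit length in these two directions. Our constants $\kappa$ and $K$ are far from sharp.

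*Remark 2.* – Suppose that (1.1) contains an unknown adapted drift bounded by $a$. By Girsanov's theorem and the Cauchy–Schwarz inequality, an event of probability $\alpha$ in either model has probability at most $e^{ca^2/2}\sqrt\alpha$ in the other. Rates in probability are therefore unchanged.

### 3.2. Discussion

#### 3.2.1. Links to minimax estimation

Take any class $\Sigma\subset\Sigma_c$, any decision space and any loss with values in $[0,1]$. All three may depend on $n$. Let $\mathbf R_n$ be the minimax risk under $P^{n,\nu}_{\sigma^2}$, and $\mathbf r(t,J)$ the minimax risk under $Q^{t,J}_{\sigma^2}$. Randomized rules are allowed.

COROLLARY 1. – *Assume (2.3) and let $\eta>0$. There exist $J$, $K'$ and randomizations which, for large $n$ and all $\sigma^2\in\Sigma_c$, map $Q^{K'n,J}_{\sigma^2}$ to within total variation $\eta$ of the law of $X^n$ under $P^{n,\nu}_{\sigma^2}$. For large $n$, every decision problem satisfies*
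$$\mathbf r(K'n,J)-\eta\ \le\ \mathbf R_n\ \le\ p^{-1}\big(\mathbf r(\kappa\nu n,I)+C'n^{-1/6}\big). \tag{3.1}$$

The larger interval $J$ costs nothing when the hypotheses used in a lower bound agree outside $I$.

We give two illustrations. Call $\varphi_n$ the optimal rate if, for the loss $1\{\text{error}>a\varphi_n\}$, we have $\limsup_n\mathbf R_n\to0$ as $a\to\infty$, and $\liminf_n\mathbf R_n>0$ for some $a>0$.

COROLLARY 2. – *Assume (2.3) and $|I|>0$.*

(i) *Over the whole of $\Sigma_c$, the optimal rate for estimating $x\mapsto\int_{I\cap(-\infty,x]}\sigma^{-2}$ in the uniform norm is $n^{-1/2}$.*

(ii) *Over the elements of $\Sigma_c$ with a given Hölder constant and exponent $s\in(0,1]$, the optimal rate for estimating $\int_I\sigma^{-4}$ is $n^{-1/2}\vee n^{-4s/(4s+1)}$.*

Thus the elbow at $s=1/4$, known for densities [1,3], also occurs for diffusions. For $s<1/4$, the least favourable coefficients oscillate on a scale shorter than $1/n$, far below the size of one increment.

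#### 3.2.2. Links to testing and random normalizing factors

The randomizations depend neither on the class nor on the loss, so several requirements can be transferred together. Let $\Sigma_0\subset\Sigma\subset\Sigma_c$. Suppose that a confidence set in the Poisson model has non-coverage probability at most $\alpha$ on $\Sigma$, and diameter at most $\varphi_n$ with probability $1-\alpha$ on $\Sigma_0$. Composed with $\Phi_n$, it has both properties under $P^{n,\nu}_{\sigma^2}$, with $\alpha$ replaced by $(\alpha+C'n^{-1/6})/p$. Conversely, by Corollary 1, such a set for the diffusion yields one for the Poisson model, with $\alpha+\eta$.

At fixed confidence levels, the problem of random normalizing factors [21,16] is thereby reduced to independent data, for any pair $(\Sigma_0,\Sigma)$ and any distance. The same applies to tests of composite hypotheses and to adaptation.

## 4. Proofs

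### 4.1. Notation and technical lemmas

We may take $N$ large, since small values are absorbed by $C'$. Kernels act on functions to their right and on measures to their left.

LEMMA 1. – *Let $\xi_i\in[0,B]$ be a finite adapted sequence with conditional means $a_i$. For $u>0$, each of the events $\{\sum\xi_i\ge2\sum a_i+u\}$ and $\{\sum a_i\ge2\sum\xi_i+u\}$ has probability at most $e^{-u/(2B)}$.*

*Proof.* – Take $B=1$. By convexity, $\exp\sum(\xi_i-2a_i)$ and $\exp\sum(a_i/2-\xi_i)$ are supermartingales. □

A *$p$-coin* is a Bernoulli variable with mean $p$.

LEMMA 2 (Nacu and Peres [23, Theorem 1, as restated in Section 3]). – *There is an algorithm which, for every unknown $p\in[0,2/5]$, turns independent $p$-coins into one $2p$-coin. The number of coins it uses has an exponential tail, uniformly in $p$.*

Let $G^m_\lambda(x,y)=\int_0^\infty e^{-\lambda t}q_t(x,y)\,dt$. This is the Green function of $\lambda m-\frac12\partial^2$.

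LEMMA 3. – *For each $k\ge0$ there is $\lambda_k\ge1$, depending only on $k$ and $c$, such that for $m_0,\dots,m_k\in\Sigma_c$ and $g_1,\dots,g_k\in\mathcal G$, the function*
$$\lambda\mapsto\int G_\lambda^{m_0}(x,z_1)G^{m_1}_\lambda(z_1,z_2)\cdots G^{m_k}_\lambda(z_k,y)\,g_1(dz_1)\cdots g_k(dz_k) \tag{4.1}$$
*extends analytically to $\mathcal S_k=\{|\arg\lambda|\le3\pi/4,\ |\lambda|\ge\lambda_k\}$, where it is bounded by $C_ke^{-|x-y|}\prod_i\|g_i\|_x$.*

*Proof.* – We use exponential weights, as in [7]. For $1\le j\le k+1$, let $\psi=j|\cdot-x|$ and $H^{\pm1}_j=e^{-\psi}H^{\pm1}(\mathbf R)$. After conjugation by $e^\psi$, the quadratic form of $\lambda m-\frac12\partial^2$ is
$$\lambda\int m|v|^2+\tfrac12\int(v'-\psi'v)(\bar v'+\psi'\bar v).$$
Multiply it by $e^{-i\arg\lambda/2}$. The real part is then at least
$$\cos(3\pi/8)\big(c^{-1}|\lambda|\,\|v\|_2^2+\tfrac12\|v'\|_2^2\big)-j\|v\|_2\|v'\|_2-\tfrac12j^2\|v\|_2^2.$$
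For $\lambda_k$ large, this exceeds $C_k^{-1}\|v\|^2_{H^1}$. By the Lax–Milgram theorem, $G_\lambda^m:H_j^{-1}\to H^1_j$ is analytic on $\mathcal S_k$, with norm at most $C_k$.

The measure $g$ has a primitive $F$ with $|F(z)|\le\|g\|_xe^{|z-x|}$. For compactly supported $v$, we have $\int uv\,dg=-\int F\,(uv)'$. Hence multiplication by $g$ maps $H^1_j$ to $H^{-1}_{j-1}$ with norm at most $C_k\|g\|_x$.

Start from $\delta_x\in H^{-1}_{k+1}$ and apply these operators alternately. We end in $H^1_1$, where evaluation at $y$ has norm at most $Ce^{-|x-y|}$. □

We shall use the standard inversion formula. If a continuous function $f$ on $(0,\infty)$ has a Laplace transform $\hat f$ that is analytic and bounded on $\mathcal S_k$, then $f$ is smooth and
$$f^{(j)}(t)=\frac1{2\pi i}\int_{\partial\mathcal S_k}\lambda^je^{\lambda t}\hat f(\lambda)\,d\lambda,\qquad\sup_{[1/2,1]}|f^{(j)}|\le C_{j,k}\sup_{\mathcal S_k}|\hat f|. \tag{4.2}$$

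### 4.2. Proof of Propositions 1 and 2

(a) Lemma 3 with $k=0$ and (4.2) bound $q$, $\partial_tq_t|_{t=1}$ and $U$ by $Ce^{-|x-y|}$. The equation $\partial_x^2q_t=2m\,\partial_tq_t$ bounds the second derivative, and interpolation bounds the first. This proves (i).

(b) The function $q_t(y,y)=\int q_{t/2}(y,z)^2\,m(dz)$ is nonincreasing in $t$, since the semigroup contracts $L^2(m)$. By Chebyshev's inequality, $P_y(|Y_{1/2}-y|\le\sqrt c)\ge1/2$. The Cauchy–Schwarz inequality then gives $q_t(y,y)\ge C^{-1}$ for $t\le1$. The strong Markov property at the hitting time $\tau_y$ yields
$$q(x,y)\ge C^{-1}P_x(\tau_y<1),\qquad U(x,y)\le P_x(\tau_y<1)\,U(y,y).$$
This proves (ii).

(c) Work under $m_0$. Put $A^g_s=\int\ell^z_s\,g(dz)$ and
$$M(t)=E^0_x\int_0^tA_s^{g_1}\cdots A_s^{g_k}\,d\ell^y_s.$$
Order the times in the product and apply the Markov property; this is Kac's moment formula [10]. It shows that $\int e^{-\lambda t}\,dM(t)$ is the sum of (4.1) over all orderings of the $g_i$, with every $m_i$ equal to $m_0$. Therefore
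$$\sup_{[1/2,1]}|M^{(j)}|\le C_{j,k}\prod_i\|g_i\|_x\qquad(j\ge0). \tag{4.3}$$
Define $S_k(g_1,\dots,g_k)=(-1)^kM^{(k+1)}(1)/k!$. Its integral representation follows from (4.2) and Fubini's theorem.

For $g=m-m_0$, the resolvent identity reads
$$G^m_\lambda=\sum_{k<r}(-\lambda)^k(G_\lambda^{m_0}g)^kG_\lambda^{m_0}+(-\lambda)^r(G_\lambda^{m_0}g)^rG^m_\lambda.$$
Insert it in (4.2) at $t=1$. The $k$th term gives $S_k(g,\dots,g)$, and Lemma 3 bounds the last term. This proves (2.2).

(d) Normalize $\|g_i\|_x=1$ and let $l>k+1$ be even. For $t\le1$, the measure $E^0_x\int_0^t(\cdot)\,d\ell_s^y$ has mass at most $U^0(x,y)\le Cq^0(x,y)$. Apply Hölder's inequality to it, and bound the integral of $(A^{g_i})^l$ by (4.3) with $l$ factors. We obtain
$$\sup_{[1/2,1]}|M|\le C_l\,q^0(x,y)^{1-k/l}.$$
On $[1/2,1]$, the Landau–Kolmogorov inequality states that, for $j<l$,
$$\|M^{(j)}\|_\infty\le C_l\|M\|_\infty^{1-j/l}\big(\|M\|_\infty+\|M^{(l)}\|_\infty\big)^{j/l}.$$
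Take $j=k+1$, use (4.3), and choose $l$ large. This proves (2.1). □

### 4.3. Proof of Proposition 3

In this section and the next, $\epsilon=N^{-2/3}$ and a *cell* is an interval $V=[j\epsilon,(j+1)\epsilon)$. For $r=1,2,3$, let $\mathcal I_r$ be the union of the cells at distance at most $r\sqrt N$ from $NI$. Thus $D^n_I(\nu)$ says that each cell of $\mathcal I_3$ contains at least $\nu N\epsilon$ of $Y_1,\dots,Y_{n-1}$.

On compact sets of space and time, the spatial $1/3$-Hölder constant of Brownian local time has all its moments [26, Chapter VI]. So, outside a negligible event, $\inf_IL^x\ge C_0\nu$ implies that $\ell^z_n\ge C_0\nu N/2$ on $\mathcal I_3$. The time spent in any cell $V\subset\mathcal I_3$ before time $n-1$ is then at least $C_0\nu N\epsilon/(2c)-1$. By Proposition 1(ii),
$$E\Big[\int_{k-1}^k1_V(Y_s)\,ds\,\Big|\,\mathcal F_{k-1}\Big]=\int_VU(Y_{k-1},z)\,m(dz)\le C\,P(Y_{k-1},V).$$
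Apply Lemma 1 with $u=N^{1/6}$, first to the occupation times and then to the indicators $1_V(Y_k)$. There are polynomially many cells and $N\epsilon=N^{1/3}$, so the result follows for $C_0$ large. □

### 4.4. Proof of Theorem 1

Let $[x]$ be the left endpoint of the cell containing $x$. Let $\langle\cdot\rangle_V$ denote the average over $V$ with respect to $m$, and $\mathrm{Var}_V$, $\mathrm{Cov}_V$ the corresponding variance and covariance. For $x\in V$, put
$$\tilde P(x,dy)=\tilde P(V,dy)=\langle q(\cdot,y)\rangle_V\,m(dy).$$
By the symmetry of $q$, we have $m\tilde P=m$.

**(a) Reduction to independent stacks.** Toss fair coins $\xi_1,\dots,\xi_n$, and *select* $k\in\{1,\dots,n-1\}$ if $(\xi_k,\xi_{k+1})=(1,0)$. Selected times are never consecutive. At each selected time $k$, record only the cell containing $Y_k$, and append $Y_{k+1}$ to a list attached to that cell, called its *stack*. Record $Y_k$ exactly at all other times.

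Given the coins and $Y_{k-1}=x$, the pair formed by the cell and $Y_{k+1}$ has law
$$m(V)\,\langle q(x,\cdot)q(\cdot,y)\rangle_V\,m(dy).$$
Define an *ideal* record by using $m(V)\langle q(x,\cdot)\rangle_V\langle q(\cdot,y)\rangle_V\,m(dy)$ instead.

If $0\le f\le B$ and $|f''|\le B$ on $[u-1,u+1]$, Taylor's formula with step $\pm\sqrt{f(u)/B}$ gives $f'(u)^2\le\frac94Bf(u)$. By Proposition 1(i), it follows that $f=q(x,\cdot)$ satisfies
$$\mathrm{Var}_Vf\le\epsilon\int_Vf'^2\le C\epsilon^2e^{-\mathrm{dist}(x,V)}\langle f\rangle_V.$$
The $\chi^2$ divergence of the true step from the ideal step is therefore
$$\sum_Vm(V)\int\frac{\mathrm{Cov}_V\big(q(x,\cdot),q(\cdot,y)\big)^2}{\langle q(x,\cdot)\rangle_V\langle q(\cdot,y)\rangle_V}\,m(dy)\le C\epsilon^4.$$
By the chain rule, the Kullback–Leibler divergence between the two records is at most $Cn\epsilon^4=CN^{-2/3}$.

As for any Markov chain [2], the ideal record can be generated from independent infinite stacks, that of $V$ being i.i.d. with law $\tilde P(V,\cdot)$. By Pinsker's inequality, there is a coupling in which the observed stacks are initial segments of the infinite ones, with probability at least $1-CN^{-1/3}$.

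At least half of the visits to a cell occur at times of one parity, and these are selected independently with probability $1/4$. So on $D^n_I(\nu)$, outside a negligible event, each observed stack in $\mathcal I_3$ has at least $3d$ entries, where $d=\lfloor\nu N\epsilon/30\rfloor$. Split each stack into three according to the index modulo 3.

It now suffices to construct an algorithm on the infinite stacks with two properties.

- Its output is within total variation $C'N^{-1/3}$ of a Poisson process with intensity $\kappa\nu Nm$ on $NI$.
- With probability at least $1-C'N^{-1/3}$, it reads only stacks in $\mathcal I_3$, and at most $d$ entries from each of their three parts.

Indeed, $\Phi_n$ runs this algorithm on the observed stacks and rescales the output. It returns the empty configuration if an entry is missing.

**(b) A linear equation for $m$.** Let $H(x,dz)=U(x,z)\,dz$. By symmetry, $mH$ is Lebesgue measure, which we denote by $\mathbf 1$. For bounded $f$ and $F''=2f$, the Itô–Tanaka formula gives $Hf=PF-F$. Differentiate this at a point where we have normalized $F=F'=0$. By Proposition 1(i),
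$$\|Pf\|_{BL}+\|Hf\|_{BL}\le C\|f\|_\infty, \tag{4.4}$$
where $\|\cdot\|_{BL}$ is the uniform norm plus the Lipschitz constant.

Let $\chi(u,y,z)=2|y-z|\,1\{z\text{ lies between }u\text{ and }y\}$. Then
$$\int\chi(u,y,z)f(z)\,dz=F(y)-F(u)-F'(u)(y-u),\qquad\int\chi(u,y,z)\,dz=(y-u)^2.$$
Define $\tilde H(x,dz)=\big(\int\tilde P(x,dy)\,\chi([x],y,z)\big)dz$. Since $Y$ is a martingale, for $x\in V$,
$$\tilde Hf(x)=\Big\langle Hf+\int\chi([x],\cdot,z)f(z)\,dz\Big\rangle_V. \tag{4.5}$$
Hence $m\tilde H=\mathbf 1+e$, where $e$ is a density with $0\le e\le2c\epsilon^2$.

By Proposition 1(ii), we can fix $\beta=\beta(c)>0$ such that $T=P-\beta H\ge P/2$ for every $m\in\Sigma_c$. Put $\tilde T=\tilde P-\beta\tilde H$. Then
$$m-m\tilde T=\beta(\mathbf 1+e),\qquad\|\tilde Tf-Tf\|_\infty\le C\epsilon\|f\|_\infty, \tag{4.6}$$
where the inequality follows from (4.4) and (4.5).

**(c) Inversion.** Call a kernel *local* if it has the form $a\delta_x(dy)+k(x,y)\,dy$, with $|a|\le C$ and $|k(x,y)|\le Ce^{-b|x-y|}$. A product of a bounded number of local kernels is local. By Proposition 1(i), $P$, $H$, $\tilde P$ and $\tilde H$ are local with $a=0$.

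Since $\int U(x,z)\,m(dz)=1$, we have $T(x,\mathbf R)\le1-\beta/c$. For small $b$, it follows that
$$\int T(x,dy)\,e^{b|y-x|}\le1-\beta/(2c).$$
For $k\ge1$, the density of $T^k$ is thus at most $C(1-\beta/(2c))^{k-1}e^{-b|x-y|}$. So $Z=\sum_{k\ge0}T^k$ is a positive local kernel, and it inverts $\mathrm{Id}-T$. This holds for every element of $\Sigma_c$.

**(d) The pilot.** For each $V\subset\mathcal I_3$, form the empirical distribution function of $d$ entries from the first part of its stack. By the Dvoretzky–Kiefer–Wolfowitz inequality, outside a negligible event each is uniformly within $N^{-1/7}$ of the distribution function of $\tilde P(V,\cdot)$. The latter is within $C\epsilon$ of that of $P([x],\cdot)$, for $x\in V$.

Choose $m_0\in\Sigma_c$ to minimize, up to $1/N$, the largest Kolmogorov distance between these empirical laws and the laws $P^0([x],\cdot)$. By separability, $m_0$ can be taken from a fixed countable set, so the choice is measurable. From now on, we condition on a pilot for which the negligible event has not occurred.

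For $x\in\mathcal I_3$, the distribution functions of $\tilde P(x,\cdot)$ and $P^0([x],\cdot)$ differ at $y$ by at most
$$C\min(N^{-1/7},e^{-|y-x|})\le C\delta e^{-|y-x|/2},\qquad\delta=N^{-1/14}.$$
Now $\tilde Tf(x)$ and $T^0f([x])$ are the integrals, against these two laws, of the same function
$$y\mapsto f(y)-\beta\int\chi([x],y,z)f(z)\,dz.$$
Its derivative is bounded by $C(1+|y-x|)\|f\|_{BL}$. Integrate by parts and use (4.4). For $\Delta=\tilde T-T^0$, we obtain
$$|\Delta f(x)|\le C\delta\|f\|_{BL},\qquad x\in\mathcal I_3. \tag{4.7}$$

**(e) A finite expansion of $m$.** Put $R=\Delta Z^0$, a local kernel without atomic part. By (4.6), $m=\beta(\mathbf 1+e)Z^0+mR$. Iterating,
$$m=\beta(\mathbf 1+e)Z^0\sum_{k=0}^{80}R^k+mR^{81}. \tag{4.8}$$

The kernel $R$ need not be small, but its square is. Let $\|f\|_\infty\le1$. By (4.4) and (4.6), $Rf$ is the sum of a function with $BL$ norm at most $C$ and a function bounded by $C\epsilon$. The same is true of $Z^0Rf=Rf+T^0Z^0Rf$. By (4.7), $|R^2f|\le C\delta$ on $\mathcal I_3$.

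Apply this forty times, starting from $x\in\mathcal I_2$. By locality, sequences of steps that leave $\mathcal I_3$ contribute at most $Ce^{-b\sqrt N}$. Hence $R^{80}(x,\cdot)$ has total variation at most $C\delta^{40}$. The density of $R^{81}(x,\cdot)$ is therefore bounded by
$$C\min(\delta^{40},e^{-b|x-y|})\le C\delta^{20}e^{-b|x-y|/2},$$
and $\delta^{20}\le\epsilon^2$. Starting points outside $\mathcal I_2$ have an exponentially small effect on $\mathcal I_1$. So (4.8) shows that the signed density
$$\mu=\beta\,1_{\mathcal I_2}Z^0\sum_{k=0}^{80}R^k\quad\text{satisfies}\quad|\mu-m|\le C\epsilon^2\ \text{ on }\mathcal I_1. \tag{4.9}$$

**(f) Weighted particles.** Expand $\mu$ as a sum of a fixed number of terms $\pm\beta^j1_{\mathcal I_2}K_1\cdots K_s$, with each $K_i\in\{Z^0,T^0,\tilde P,\tilde H\}$. For each term, start an independent Poisson system of particles with constant intensity $\kappa_1\nu N$ on $\mathcal I_2$ and weight $\pm\beta^j$. Apply $K_1,\dots,K_s$ in turn to each particle, as follows, where $x$ is its current position.

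- For $K=Z^0$ or $T^0$, which are known, move according to $K(x,\cdot)/K(x,\mathbf R)$. Multiply the weight by $K(x,\mathbf R)\in[1/2,C]$.
- For $\tilde P$, move to the next unused entry in the second part of the stack of the current cell.
- For $\tilde H$, read such an entry $y$ and put $h=1+(y-[x])^2$. Move according to the sub-probability density $\chi([x],y,\cdot)/h$, and delete the particle with the remaining probability. Multiply the weight by $h$.

Each entry is used once, so the particles move independently. The final pairs (position, weight) thus form a Poisson process, whose mean weight measure is $\kappa_1\nu N\mu$.

For each type of move and each $k\ge0$, the kernel $E[(\text{weight factor})^k;\ \text{new position}\in dz]$ is local, with constants depending on $k$. For $\tilde H$, this follows from the exponential tails of $\tilde P$.

Take $k=0$. The number of entries read in a cell is a sum of a fixed number of Poisson variables, with means at most $C\kappa_1\nu N\epsilon$. The expected number of particles that ever leave $\mathcal I_3$ is negligible. For $\kappa_1=\kappa_1(c)$ small, the reading constraint of (a) therefore holds outside a negligible event.

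Multiply all weights by $\theta\in(0,1]$ and put $\kappa=\theta\kappa_1$. The weights ending in the cells $V\subset\mathcal I_1$ form independent Poisson processes. By (4.9) and locality, their intensities $\Gamma_V$ satisfy
$$\lambda_V:=\int w\,d\Gamma_V=\kappa\nu N\mu(V)\ge\frac{\kappa\nu N\epsilon}{2c},\qquad\int|w|^k\,d\Gamma_V\le C_k\theta^{k-1}\lambda_V.$$
Choose $\theta=\theta(c)$ with $C_2\theta\le1/8$, and apply signed thinning in each of these cells. By Proposition 4, up to a negligible error we obtain independent Poisson counts with means $\lambda_V$.

By (4.9), the squared Hellinger distance between such counts and independent Poisson counts with means $\kappa\nu Nm(V)$ is at most
$$C'(N/\epsilon)(N\epsilon)\epsilon^4=C'N^{-2/3}.$$

**(g) From counts to points.** In each cell of $\mathcal I_1$, read from the third part of the stack as many entries as the count indicates. Output those that fall in $NI$.

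If the counts are exactly independent Poisson with means $\kappa\nu Nm(V)$, the output is a Poisson process with intensity
$$\kappa\nu N\sum_{V\subset\mathcal I_1}m(V)\tilde P(V,dy)=\kappa\nu N\,P(y,\mathcal I_1)\,m(dy).$$
On $NI$, this differs from $\kappa\nu Nm$ by a measure of negligible mass. For $\kappa_1$ small, these counts are all at most $d$ outside a negligible event. Both properties required in (a) follow. □

### 4.5. Proof of Theorem 2

**(a) Reduction and pilot.** The left-hand side of the theorem depends only on the restriction of $\sigma^2$ to $J$. We may therefore set $m=1$ outside $NJ$. In this proof, a *cell* is an interval $V=[j,j+1)$.

By random marking, extract from the rescaled observation $\lfloor K\Lambda N\rfloor$ independent Poisson processes with intensity $m$. Complete them outside $NJ$ by simulation. Their restrictions to $V$ are called *copies* on $V$. Copies on cells that do not meet $NJ$ can be generated freely.

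We first assume an unlimited supply in every cell, and count the copies used in (e). The map $\Psi_n$ returns a fixed value if the procedure exhausts the supply or does not terminate.

In each of the $O(N)$ cells meeting $NJ$, use $\lceil\Lambda N\rceil$ copies to estimate $z\mapsto m(V\cap(-\infty,z])$. By the exponential maximal inequality for Poisson processes, all errors are uniformly at most $N^{-1/3}$ outside a negligible event. As in Section 4.4(d), take an approximate minimum distance fit $m_0\in\Sigma_c$, equal to 1 outside $NJ$. We condition on a successful pilot, so that $g=m-m_0$ satisfies
$$\sup_x\|g\|_x\le CN^{-1/3}. \tag{4.10}$$

**(b) Two operations on coins.** Suppose that i.i.d. tasks with costs $\zeta_i$ are performed until a stopping time $\tau$. Since $\{\tau\ge i\}$ is independent of the $i$th task,
$$\Big\|\sum_{i\le\tau}\zeta_i\Big\|_4\le\|\zeta_1\|_4\sum_{i\ge1}P(\tau\ge i)^{1/4}. \tag{4.11}$$

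*Probing a cell.* Let $a=m(V)/(2c)\le1/2$. A copy thinned by the factor $1/(2c)$ is nonempty with probability $p=1-e^{-a}\le2/5$, and
$$a=\sum_{k\ge1}2^{-k}(2p)^k/k.$$
Draw $k$ with probability $2^{-k}$, and multiply $k$ independent $2p$-coins from Lemma 2 by a $1/k$-coin. The result is an $a$-coin. If it equals 1, find a fresh nonempty copy and return one of its points at random. Otherwise return nothing.

This *probe* returns a point of $V$ with sub-probability density $m/(2c)$. Its cost is defined as one plus the number of copies it uses. By (4.11), the cost has fourth moment at most $C$.

*Amplifying a bias.* For $|u|\le1/30$, consider the chain of coins
$$\tfrac12+u\ \to\ \tfrac12-u\ \to\ \tfrac38-\tfrac34u\ \to\ \tfrac34-\tfrac32u\ \to\ \tfrac14+\tfrac32u\ \to\ \tfrac12+3u.$$
It uses complementation, multiplication by a $3/4$-coin, and two applications of Lemma 2. By (4.11), it multiplies the $L^4$ norm of the cost by at most $3^\omega$, for an absolute constant $\omega>0$.

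Suppose that we can sample a variable $\xi$ with $|\xi|\le3^s$ and $|E\xi|\le1/5$. Tossing a coin with conditional mean $\frac12+\xi/(2\cdot3^s)$ and amplifying $s$ times gives a $(1+E\xi)/2$-coin. The $L^4$ norm of the cost is at most $3^{\omega s}$ times that of sampling $\xi$. We fix $\gamma=\min(1/30,\,1/(8\omega))$.

**(c) An approximate transition density.** Fix $x$, and put
$$\mathcal A_x=\{y:q^0(x,y)\ge N^{-6}\},\qquad\bar q(x,y)=1_{\mathcal A_x}(y)\sum_{k<12}S_k(g,\dots,g).$$
On $\mathcal A_x$, Proposition 2 and (4.10) give $|q-\bar q|\le CN^{-4}e^{-|x-y|}$ and
$$|\bar q/q^0-1|\le CN^{-1/3+6\gamma}\le1/5. \tag{4.12}$$
Outside $\mathcal A_x$, they give
$$q\le C(q^0)^{1-\gamma}+CN^{-4}e^{-|x-y|}\le CN^{-3}e^{-|x-y|/4}.$$
The probability $\bar P(x,dy)$ proportional to $\bar q(x,y)\,m(dy)$ is thus within $CN^{-3}$ of $P(x,dy)$ in total variation. A chain $\bar Y_0=Nx_0,\bar Y_1,\dots,\bar Y_n$ with kernel $\bar P$ can therefore be coupled to equal $Y_0,\dots,Y_n$ with probability at least $1-C/N$.

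**(d) Exact sampling from $\bar P(x,\cdot)$.** Let $\pi_x(V)$ be the probability on cells proportional to $e^{-\mathrm{dist}(x,V)}$. Draw $V$ from $\pi_x$, probe it, and set
$$\hat g=\pi_x(V)^{-1}\big(2c\,\delta_z\,1\{\text{a point }z\text{ is returned}\}-m_01_V\big).$$
Then $E\hat g=g$ and $\|\hat g\|_x\le C$. For $y\in\mathcal A_x$ and independent versions $\hat g_i$, put
$$\xi=q^0(x,y)^{-1}\sum_{k=1}^{11}S_k(\hat g_1,\dots,\hat g_k).$$
By Proposition 2, $E\xi=\bar q/q^0-1$ and $|\xi|\le C(q^0)^{-\gamma}$. By (b) and (4.12), we can toss a $\bar q/(2q^0)$-coin at a cost whose fourth moment is at most $Cq^0(x,y)^{-1/2}$.

Choose $C_1$ such that $q^0(x,y)\le C_1\pi_x(V)$ whenever $y\in V$. A *trial* has three steps.

1. Draw $V$ from $\pi_x$ and probe it.
2. If a point $y\in\mathcal A_x$ is returned, retain it with probability $q^0(x,y)/(C_1\pi_x(V))$.
3. Accept a retained point according to the coin just constructed.

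The accepted point has sub-probability density $\bar q(x,y)m(y)/(4cC_1)$, whose mass is bounded below. Repeating trials until acceptance gives an exact draw from $\bar P(x,\cdot)$.

The retained point has density at most $Cq^0(x,y)$. The fourth moment of the cost of a trial is thus at most $C+C\int q^0(x,y)^{1/2}\,dy\le C$. By (4.11), the same bound holds for a whole transition.

**(e) The number of copies used.** Let $\zeta_i(V)$ be the number of copies on $V$ used in transition $i$. By (d) and Markov's inequality, all $n$ transitions cost at most $N^{3/4}$ with probability at least $1-C/N$. Every probe in transition $i$ is addressed to a fresh draw from $\pi_{\bar Y_{i-1}}$. Wald's identity therefore gives
$$E[\zeta_i(V)\mid\text{past}]\le Ce^{-\mathrm{dist}(\bar Y_{i-1},V)}.$$
Apply Lemma 1 to $\zeta_i(V)\wedge N^{3/4}$. With probability at least $1-C'/N$, every cell meeting $NJ$ satisfies
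$$\sum_i\zeta_i(V)\le C\sum_{i<n}e^{-\mathrm{dist}(\bar Y_i,V)}+N^{7/8}. \tag{4.13}$$

Let $V'$ be the $\sqrt{2c}$-neighbourhood of $V$. For the true diffusion, Chebyshev's inequality gives
$$E\Big[\int_i^{i+1}1_{V'}(Y_s)\,ds\,\Big|\,\mathcal F_i\Big]\ge\tfrac12\,1_V(Y_i).$$
On $B_J(\Lambda)$, the time spent in $V'$ is at most $C\Lambda N$, and only cells meeting $NJ$ are visited. By Lemma 1, outside a negligible event every cell then contains at most $C\Lambda N$ of the $Y_i$, $i<n$.

If moreover $\bar Y=Y$, the right-hand side of (4.13) is at most $C\Lambda N$. Take $K=K(c)$ large enough to cover this and the pilot. On $B_J(\Lambda)$, outside an event of probability $C'/N$, the supply suffices and the output equals $(Y_0,\dots,Y_n)$. □

### 4.6. Proof of the corollaries

*Corollary 1.* Choose $k$ with $(1-p)^k\le\eta/2$. By (1.2), choose $J$ and $\Lambda$ such that, for large $n$, $\Psi_n(\Pi)$ is within $\eta/(2k)$ of $X^n$ in total variation. Put $K'=kK\Lambda$. Split the Poisson process into $k$ independent parts, apply $\Psi_n$ to each, and keep the first output that lies in $D_I^n(\nu)$, if there is one. Its law is within $\eta$ of the conditional law of $X^n$. This gives the first assertion and the lower bound in (3.1). For the upper bound, integrate Theorem 1 over the level sets of the loss. □

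*Corollary 2.* By (3.1), it suffices to argue in the Poisson model, where the arguments are classical [1,3,17]. In both parts, two constant intensities give the lower bound $t^{-1/2}$. The upper bound in (i) follows from Kolmogorov's maximal inequality.

For (ii), cut $I$ into $k\asymp t^{2/(4s+1)}$ equal bins, with counts $n_j$. The estimator $k|I|^{-1}t^{-2}\sum_jn_j(n_j-1)$ has bias $O(k^{-2s})$ and variance $O(t^{-1}+kt^{-2})$.

Conversely, take $\sigma^{-2}=1+ak^{-s}\sum_j\pm\psi_j$, where $\psi_j$ is a fixed smooth bump of mean zero, rescaled to bin $j$. For small $a$, these coefficients belong to the class and shift the functional by an amount of order $a^2k^{-2s}$. The uniform mixture over the signs has $\chi^2$ divergence from unit intensity equal to
$$\cosh\big(ta^2k^{-2s}\|\psi_1\|_2^2\big)^k-1\le e^{C'a^4}-1.$$
Taking $a$ small completes the proof. □

## Appendix A. Proof of Proposition 4

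We may assume that $\lambda$ is large. Write $\phi(s)=\prod_i(1+w_i(s-1))$, and let $\pi_\lambda$ be the Poisson law with mean $\lambda$.

(a) The exponential formula for Poisson processes gives $E\phi(s)=e^{\lambda(s-1)}$, so that $E\rho(j)=\pi_\lambda(j)$. Moreover,
$$|1+w(e^{it}-1)|^2=1-2w(1-w)(1-\cos t). \tag{A.1}$$
Since $\int w(1-w)\,d\Gamma\ge0$, the same formula gives $E|\phi(e^{it})|^2\le1$. Hence $E\rho(j)^2\le1$.

Let $\Omega_0$ be the event
$$\tfrac34\lambda\le\sum w_i\le2\lambda,\qquad\sum w_i^2\le\tfrac14\lambda,\qquad\sum|w_i|\le2A_1\lambda,\qquad\max|w_i|\le\lambda^{1/20}.$$
Every cumulant of the three sums is $O(\lambda)$, so their central moments of order $2p$ are $O(\lambda^p)$. Also, $\Gamma(|w|>\lambda^{1/20})\le A_k\lambda^{1-k/20}$. Thus $P(\Omega_0^c)=O(\lambda^{-p})$ for every $p$.

(b) We show that $\rho$ is nearly positive on $\Omega_0$. For $|u|\le u_0=\lambda^{-1/5}$, we have $\phi(e^u)>0$ and
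$$\phi_u(s):=\frac{\phi(e^us)}{\phi(e^u)}=\prod_i\big(1+w_i(u)(s-1)\big),\qquad w_i(u)=\frac{w_ie^u}{1+w_i(e^u-1)}=w_i(1+o(1)),$$
uniformly in $i$ and $u$. The first two derivatives of $\log\phi(e^u)$ are
$$a(u)=\sum_iw_i(u),\qquad v(u)=\sum_iw_i(u)(1-w_i(u))\in[\lambda/3,3\lambda].$$
By (A.1), $|\phi_u(e^{it})|\le e^{-v(u)(1-\cos t)}$. Fourier inversion gives
$$\rho(j)=\phi(e^u)e^{-uj}\,\frac1{2\pi}\int_{-\pi}^\pi\phi_u(e^{it})e^{-itj}\,dt. \tag{A.2}$$

If $a(-u_0)\le j\le a(u_0)$, choose $u$ with $a(u)=j$. For $|t|\le\lambda^{-2/5}$,
$$\log\phi_u(e^{it})=itj-\tfrac12v(u)t^2+O\Big(|t|^3\sum_i(|w_i|+|w_i|^3)\Big),$$
and the remainder is $O(\lambda^{-1/10})$. The other values of $t$ contribute an amount exponentially small in $\lambda^{1/5}$. The integral in (A.2) is therefore $\sqrt{2\pi/v(u)}\,(1+o(1))$, and $\rho(j)>0$.

For the remaining $j$, take $u=u_0$ if $j>a(u_0)$, and $u=-u_0$ if $j<a(-u_0)$. Since $\log\phi(e^u)-ua(u)\le-\lambda u^2/6$, formula (A.2) gives
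$$|\rho(j)|\le\exp\big(-\lambda^{3/5}/6-u_0|j-a(u)|\big).$$
Summing over $j$, we get $\rho^-(\mathbf N)\le\eta:=e^{-\sqrt\lambda}$ on $\Omega_0$.

(c) By (a), (b) and the Cauchy–Schwarz inequality, the signed thinning takes the value $j$ with probability at least
$$\frac{E[\rho(j)1_{\Omega_0}]}{1+\eta}\ge\frac{\pi_\lambda(j)-P(\Omega_0^c)^{1/2}}{1+\eta}.$$
Sum the deficits over $j\le2\lambda$. The total variation distance to $\pi_\lambda$ is at most
$$\eta+(2\lambda+1)P(\Omega_0^c)^{1/2}+\pi_\lambda((2\lambda,\infty)),$$
which is $O(\lambda^{-p})$ for every $p$. □
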